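# Directional Regression Is Exhaustive at Almost Every Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency theory for directional regression, in batch or in a stream, assumes that the first two inverse moments span the whole central subspace. We prove that this exhaustiveness assumption holds generically for Gaussian predictors. For every conditional law of the response and every covariance matrix, it holds for all means outside the zero set of a nonzero analytic function. For every continuous link with additive noise and every mean, including zero, it holds for almost every covariance matrix, and likewise for almost every coefficient matrix. The proofs rest on a rigidity theorem: if the Gaussian transform of a bounded function has a singular Hessian throughout one of these families of designs, then the function ignores a fixed direction. A stable version of the theorem gives an eigenvalue bound that is uniform over Lipschitz links. Consequently, one pass and one eigendecomposition give a nearly sufficient reduction from a number of observations linear in the ambient dimension. Examples show that genericity cannot be dropped, even for a quartic link.

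## 1 Introduction

**Preliminaries.** For a response $Y$ and a predictor $X\in\mathbb R^p$, the central subspace $\mathcal S_{Y|X}$ is the smallest column space of a matrix $B$ with

$$Y\perp\!\!\!\perp X\mid B^\top X .$$

Its dimension is denoted by $d$. Sliced inverse regression [14], sliced average variance estimation [5] and directional regression (DR) [13] estimate it from $E(X\mid Y)$ and $E(XX^\top\mid Y)$. For Gaussian $X$, their population targets lie inside $\mathcal S_{Y|X}$. A method is *exhaustive* when its target is all of $\mathcal S_{Y|X}$. Kim, Park and Kim [12] recently put DR in streaming form, as a method for data whose structure is unknown. Their recovery guarantees assume exhaustiveness, in condition (A4), and that condition depends on the unknown structure.

**Related work.** The classical sufficient conditions restrict the inverse regression. Cook and Lee [4] take $X\mid Y$ to be normal. Li and Wang [13] require a nonconstant inverse moment of order at most two along every relevant direction. Other estimators become exhaustive by using much more than two moments, as in the Fourier method [21]. See [1] for a survey.

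Learning theory usually avoids the issue by finding a few directions, conditioning on them, and repeating. This works for polynomials [3], ReLU networks [2] and homogeneous Lipschitz links [8]. A recent analysis of network training instead assumes that one second-order matrix reveals every direction [20].

Two genericity results are closest to ours. Cornacchia, Mikulincer and Mossel [6] show that a random shift makes Gaussian single-index models easy to learn. Damian, Lee and Bruna [7] show that almost every linear change of the indices makes the generative leap at most two. Each stage of an iterative procedure then finds at least one new direction. Our conclusion is that the first stage already finds all of them.

**Challenges.** Analyticity shows easily that an inverse second moment is generically nonzero. Full rank is harder, because a null direction might rotate as the design changes. This is a form of Hesse's problem, which asks whether a function with an everywhere singular Hessian must ignore a direction. Gordan and Noether [9] showed that the answer is negative for forms in five variables. Their phenomenon survives Gaussian smoothing (Example 3). The condition of [13] does not help either, since it can fail at every covariance matrix (Example 4).

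**Our contribution.** First, we show that boundedness rules out rotating null directions. Second, we deduce generic exhaustiveness of DR, and also of a single randomly scored second-moment matrix. Third, we make the argument stable and obtain a bound that is uniform over Lipschitz links. Fourth, we transfer these results to the streaming estimator, including its choice of dimension.

**Main Theoretical Results.** Section 3 states the rigidity theorem (Theorem 1), generic exhaustiveness (Theorem 2 and Corollary 3), the uniform bound (Theorem 4) and the streaming guarantee (Theorem 5). Section 4 gives counterexamples to stronger statements. The proofs are in Appendix A.

## 2 Directional Regression and the Gaussian Transform

### 2.1 The Population Kernel

**Regression and design.** A *regression* is a Markov kernel $x\mapsto P_x$ giving the law of $Y\in\mathbb R$ at $X=x$. A *design* is a law $N(\mu,\Sigma)$ for $X$ with $\Sigma\succ0$. We hold the regression fixed and vary the design.

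For a bounded measurable function $q$ on $\mathbb R^p$, put

$$\mathcal S(q)=\{v:\ q(\cdot+tv)=q\ \text{a.e. for every }t\in\mathbb R\}^\perp .$$

Let $q^{\le y}(x)=P_x((-\infty,y])$. Then $\mathcal S_{Y|X}$ is the sum of the spaces $\mathcal S(q^{\le y})$ over any countable dense set of $y$. In particular, it does not depend on the design.

**Kernel.** Given slices $I_1,\dots,I_H$ and $Z=\Sigma^{-1/2}(X-\mu)$, define

$$a_h=E[Z\,\mathbf 1\{Y\in I_h\}],\qquad C_h=E[(ZZ^\top-I)\mathbf 1\{Y\in I_h\}],\qquad A=\sum_h a_ha_h^\top .$$

The standardized kernel of [12] is

$$M^\star=2\sum_hC_h^2+2A^2+2\operatorname{tr}(A)A. \tag{1}$$

It has the same range as the usual sliced DR kernel [12, Lemma 5]. The DR subspace is $\mathcal D(\mu,\Sigma)=\Sigma^{-1/2}\operatorname{range}(M^\star)$.

**Gaussian transform.** For bounded measurable $q:\mathbb R^p\to\mathbb R^H$, define

$$F(\mu,\Sigma)=E\,q(\mu+\Sigma^{1/2}Z),\qquad \mathcal H(\mu,\Sigma)=\sum_h\operatorname{range}\nabla_\mu^2F_h(\mu,\Sigma).$$

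In the regression problem we take $q_h(x)=P_x(I_h)$. Differentiating the Gaussian density gives $a_h=\Sigma^{1/2}\nabla F_h$ and $C_h=\Sigma^{1/2}\nabla^2F_h\,\Sigma^{1/2}$. Hence

$$\mathcal H(\mu,\Sigma)\subseteq\mathcal D(\mu,\Sigma)\subseteq\mathcal S(q)\subseteq\mathcal S_{Y|X}. \tag{2}$$

The unsliced DR subspace also lies between $\mathcal H$ and $\mathcal S_{Y|X}$.

### 2.2 Streaming Estimation of the Subspace and Its Dimension

**Estimator.** We use the running slice moments of [12], with their ridge constants set to zero. These take $O(Hp^2)$ memory. For $t>p$, let $\widehat M_t$ be the plug-in version of (1), standardized by the sample mean and the sample covariance $\widehat\Sigma_t$. Put

$$w_t=\sqrt{(p+\log t)/t}.$$

Let $\widehat V_t$ be the span of the eigenvectors of $\widehat M_t$ with eigenvalues above $\sqrt{w_t}$. The estimate is $\widehat{\mathcal S}_t=\widehat\Sigma_t^{-1/2}\widehat V_t$. It requires no knowledge of $d$, the design or the link.

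## 3 Exhaustiveness Theory for Directional Regression

**Notation and assumptions.** A statement holds for *generic* values of a parameter if it holds outside the zero set of a real-analytic function that is not identically zero. That zero set is closed, nowhere dense and Lebesgue null. We write $P_V$ for the orthogonal projector onto $V$. The symbol $c_d$ denotes a positive constant that depends only on $d$ and may change from line to line.

**Rigidity.** Let $q^\mu(x)=\{q(\mu+x)+q(\mu-x)\}/2$ be the even part of $q$ about $\mu$.

**Theorem 1 (Generic Hessian span).** *Let $q:\mathbb R^p\to\mathbb R^H$ be bounded and measurable.*

*(a) For every $\Sigma$ and generic $\mu$, $\ \mathcal H(\mu,\Sigma)=\mathcal S(q)$.*

*(b) For every $\mu$ and generic $\Sigma$, $\ \mathcal H(\mu,\Sigma)=\mathcal S(q^\mu)$.*

**Exhaustiveness.** Say that a regression *separates pairs* if $x\mapsto P_x$ is weakly continuous and

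$$P_{x_1}+P_{x_2}=P_{x_3}+P_{x_4}\quad\Longrightarrow\quad\{P_{x_1},P_{x_2}\}=\{P_{x_3},P_{x_4}\}.$$

Every model $Y=f(X)+\xi$ with continuous $f$ and independent noise has this property. The noise may be zero and need not have any moments.

**Theorem 2 (Generic exhaustiveness).** *Fix a refining sequence of slicings whose cut points become dense in $\mathbb R$. In each case below, all sufficiently fine slicings satisfy $\mathcal H=\mathcal D=\mathcal S_{Y|X}$.*

*(a) The regression and $\Sigma$ are arbitrary, and $\mu$ is generic.*

*(b) The mean $\mu$ is arbitrary, the regression is symmetric about $\mu$ or separates pairs, and $\Sigma$ is generic.*

*(c) The design is arbitrary, and $Y=g(B^\top(X-\mu))+\xi$ with independent noise. Here $g:\mathbb R^d\to\mathbb R$ is continuous and is not invariant along any nonzero direction, and $B\in\mathbb R^{p\times d}$ lies outside a Lebesgue null set.*

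*In each case unsliced DR is exhaustive as well.*

Part (a) also gives a remedy at an exceptional design. Weighting observations by $e^{w^\top X}$ leaves the regression unchanged and moves the mean to $\mu+\Sigma w$. For almost every $w$, weighted DR is therefore exhaustive, whatever the regression and the Gaussian design.

**Corollary 3 (One matrix suffices).** *In each case of Theorem 2, for almost every score vector $\psi\in\mathbb R^H$ and almost every value of the varying parameter, the matrix $\sum_h\psi_hC_h$ has range $\Sigma^{1/2}\mathcal S_{Y|X}$.*

**Uniform eigenvalue bound.** Consider the model

$$Y=g(B^\top(X-\mu))+\xi,\qquad g\text{ 1-Lipschitz},\quad g(0)=0,\quad E\xi=0,\quad E|\xi|^3\le1, \tag{3}$$

with $\xi$ independent of $X$. Let the index covariance $\Gamma=B^\top\Sigma B$ range over $\mathcal K=\{\Gamma:\frac12I_d\preceq\Gamma\preceq2I_d\}$. For an integer $L\ge2$, use the cut points $j/L$ with $|j|\le L^2$. The prediction loss from keeping a subspace $V$ on the $Z$-scale is

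$$\mathcal L(V)=E\operatorname{Var}\{E(Y\mid Z)\mid P_VZ\}.$$

**Theorem 4 (Uniform exhaustiveness).** *Fix $g$, the law of $\xi$, $L\ge2$ and $\delta\in(0,1/10]$. There is a subset of $\mathcal K$ of Lebesgue measure at most $\delta$ with the following property. Whenever $\Gamma\in\mathcal K$ avoids it, some subspace $V$ satisfies*

$$\mathcal L(V)\le c_dL^{-1/2},\qquad M^\star\succeq\eta P_V,\qquad\eta=\exp\{-(L\log(1/\delta))^{c_d}\}.$$

Thus loss $\varepsilon$ is attained by directions whose signal is at least $\exp\{-\operatorname{poly}(1/\varepsilon,\log(1/\delta))\}$, independently of $p$ and of the link. Example 5 shows that exponential dependence on $1/\varepsilon$ is necessary.

**Streaming guarantee.**

**Theorem 5 (One-pass recovery).** *Let the observations be i.i.d. Each conclusion below holds with probability at least $1-t^{-2}$.*

*(a) In any nonexceptional case of Theorem 2, there is a constant $K$ such that $w_t\le1/K$ implies*

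$$\dim\widehat{\mathcal S}_t=d,\qquad\big\|P_{\Sigma^{1/2}\widehat{\mathcal S}_t}-P_{\Sigma^{1/2}\mathcal S_{Y|X}}\big\|_{\rm op}\le Kw_t .$$

*The constant depends only on the slices and on the joint law of $Y$ and the $d$ indices.*

*(b) In any nonexceptional case of Theorem 4, if $t\ge(p+\log t)\exp\{(L\log(1/\delta))^{c_d}\}$, then*

$$\dim\widehat{\mathcal S}_t\le d,\qquad\mathcal L(\Sigma^{1/2}\widehat{\mathcal S}_t)\le c_dL^{-1/2}.$$

## 4 Examples

**Example 1: a polynomial link can be exceptional.** Let $X\sim N(0,I_4)$ and $Y=Q^2$, where $Q=X_2^2+X_3^2+X_4^2-X_1^2$. Then $d=4$. By sign symmetry, every $a_h$ vanishes and every $C_h$ is diagonal. Moreover,

$$E[e^{i\omega Q}(X_1^2-1)]=(1-2i\omega)^{-3/2}\{(1+2i\omega)^{-3/2}-(1+2i\omega)^{-1/2}\}=\frac{-2i\omega}{(1+4\omega^2)^{3/2}} .$$

This is odd in $\omega$, so $X_1^2-1$ is uncorrelated with every bounded even function of $Q$. Hence $M^\star e_1=0$ for every slicing.

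**Example 2: the mean may have to move.** Let $Y=\operatorname{sign}(X_1X_2X_3)$ and $\mu=0$. Both class probabilities have even part $1/2$, and $a_1=-a_2$. Thus $\dim\mathcal D\le1<3$ for every $\Sigma$. Theorem 2(b) therefore needs a hypothesis on the regression.

**Example 3: boundedness is needed.** Perazzo's cubic [16] is $f=x_1x_4^2+x_2x_4x_5+x_3x_5^2$. It depends on all five directions. Its Hessian has a $3\times3$ zero block, so $E\nabla^2f(X)$ is singular under every design. Principal Hessian directions [15], applied to $Y=f(X)$ itself, is never exhaustive. By Theorem 2, DR generically is.

**Example 4: the classical sufficient condition is not generic.** Let $p=2$, $\mu=0$ and $Y=\mathbf 1\{X_1X_2>0\}$. Then $a_h=0$ and $C_2=-C_1$. Also $\operatorname{tr}C_1=0$, since $Y$ is independent of $|Z|$. For every $\Sigma$, some $v\ne0$ therefore has $v^\top C_hv=0$ for both slices. The first two inverse moments of $v^\top Z$ are then constant.

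**Example 5: the uniform bound must be exponential.** Take $p=d=1$ and $g(u)=(\cos\omega u-1)/\omega$ with $\omega$ large. Then $\mathcal L(\{0\})\sim1/(2\omega^2)$. Each $q_h$ has period $2\pi/\omega$. At any one frequency, the absolute Fourier coefficients of the $q_h$ sum to at most one. For every $\Gamma\in\mathcal K$, it follows that

$$\sum_h(|F_h'|+|F_h''|)\le\sum_{j\ne0}2j^2\omega^2e^{-j^2\omega^2/4}.$$

So $M^\star\le e^{-\omega^2/5}$ for every slicing. Loss $\varepsilon=1/(4\omega^2)$ forces $\eta\le e^{-1/(20\varepsilon)}$.

## 5 Discussion

**Conclusion and future work.** For Gaussian predictors, two inverse moments generically identify the entire central subspace. Higher moments and iterated conditioning are needed for identification only on a null set of designs. That set depends on the link, and it can contain the standard design. We have not optimized the exponent in Theorem 4, and we do not know whether it can be made independent of $d$. Non-Gaussian designs are outside the scope of the proofs.

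## A Detailed Theory and Proofs

### A.1 Conventions and standard facts

Rescale so that $|q|\le1$ in the Euclidean norm. Slice probabilities already satisfy this. Let $T_k=\nabla_\mu^kF$, a symmetric $k$-linear form with values in $\mathbb R^H$. We write $T_k[v^j,\cdot]$ when $j$ of its arguments equal $v$. Tensor norms are Hilbert–Schmidt norms. We also regard $T_2$ as the linear map $v\mapsto T_2[v,\cdot]$, whose kernel is $\mathcal H^\perp$.

The following facts come from differentiating the Gaussian density and from Parseval's identity.

**(F1)** $F$ is entire in $\mu$. It is holomorphic in the complex symmetric matrix $\Sigma$ on $\{\operatorname{Re}\Sigma\succ0\}$. On compact sets, its derivatives are bounded independently of $q$ and $H$.

**(F2)** At $\Sigma=I$, the tensors $T_k(\mu)$ are the Hermite coefficients of $q(\mu+\cdot)$, and $\sum_k\|T_k(\mu)\|^2/k!\le1$. The degree-$k$ component $q_{(k)}$ satisfies $E|\partial_vq_{(k)}|^2=\|T_k[v,\cdot]\|^2/(k-1)!$. For any real $\Sigma\succ0$, a linear change of variables shows that each $T_k$ is bounded over real $\mu$.

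**(F3)** Let $D_S$ denote differentiation in $\Sigma$ along $S=ab^\top+ba^\top$. Then $D_ST_k=T_{k+2}[a,b,\cdot]$. This is Price's identity [17].

**(F4)** $\partial_vF(\cdot,\Sigma)\equiv0$ if and only if $v\perp\mathcal S(q)$. This follows from completeness of the Hermite polynomials.

Finally, suppose an analytic matrix function on a connected open set has maximal rank $r$. It attains this rank wherever the sum of its squared $r\times r$ minors is nonzero, which is a generic condition. Near such a point, the projector onto its kernel is analytic.

### A.2 Generic covariance

The next identity passes information about the second moment to every higher even moment.

**Lemma 6.** *Fix $\mu$, let $v(\Sigma)$ be analytic, and define the $k$-linear forms $R_k(\Sigma)=T_{2k}[v^k,\cdot]$. For $k\ge1$ and $S=ab^\top+ba^\top$,*

$$R_{k+1}[a,b,\cdot]=(D_SR_k)[v,\cdot]-k\,R_k[D_Sv,\cdot]. \tag{4}$$

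*Proof.* By (F3) and the product rule,

$$D_SR_k=T_{2k+2}[a,b,v^k,\cdot]+k\,T_{2k}[v^{k-1},D_Sv,\cdot].$$

Insert $v$ into one free argument and use symmetry. □

*Proof of Theorem 1(b).* The tensor $T_2$ of $q$ at $\mu$ equals that of $q^\mu$ at $0$. We may therefore assume that $\mu=0$ and $q$ is even. Then $T_k(0,\Sigma)=0$ for odd $k$. The inclusion $\mathcal H\subseteq\mathcal S(q)$ follows from (F4).

Let $T_2(0,\Sigma)$ have maximal rank at $\Sigma_0$, and let $v_0$ be a null vector there. Extend $v_0$ to an analytic null vector $v(\Sigma)$ near $\Sigma_0$. Then $R_1\equiv0$, and (4) gives $R_k\equiv0$ for every $k$.

Fix $m\ge0$. The function $t\mapsto T_m(tv_0,\Sigma_0)$ is entire, and its $j$th derivative at zero is $T_{m+j}(0,\Sigma_0)[v_0^j,\cdot]$. Suppose $j>m$. If $m+j$ is odd, this derivative vanishes by parity. If $m+j=2k$, then $j>k$, so the derivative is a contraction of $R_k$ and again vanishes.

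The function is thus a polynomial in $t$. It is bounded on $\mathbb R$ by (F2), so it is constant. Its first derivative at zero gives $T_{m+1}(0,\Sigma_0)[v_0,\cdot]=0$ for every $m$. Hence the entire function $\partial_{v_0}F(\cdot,\Sigma_0)$ has zero Taylor series, and (F4) gives $v_0\perp\mathcal S(q)$. □

### A.3 Generic mean

Evaluating a Hessian at a random point is also the device behind Fourier PCA [10]. The straight lines in the next proof are classical for maps with degenerate Hessian [9, 11]. The additional step is a Liouville argument applied to all derivatives along one line.

*Proof of Theorem 1(a).* Fix $\Sigma$, put $G=\nabla_\mu F$, and let $\mathcal N(\mu)=\ker T_2(\mu)$. Choose $\mu_0$ where $T_2$ has maximal rank, and take $v_0\in\mathcal N(\mu_0)$. Near $\mu_0$, there is a unique $v(\mu)\in\mathcal N(\mu)$ whose projection onto $\mathcal N(\mu_0)$ is $v_0$. This vector field is analytic.

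Differentiating $T_2[v,v]=0$ in an arbitrary direction gives $T_3[v,v,\cdot]=0$. Differentiating $T_2[v,\cdot]=0$ along $v$ then shows that $(Dv)v\in\mathcal N(\mu)$. The projection of $(Dv)v$ onto $\mathcal N(\mu_0)$ is zero, so $(Dv)v=0$.

The integral curves of $v$ are therefore straight segments, and $G$ is constant on them. By analyticity in $t$,

$$G(\mu+tv(\mu))=G(\mu)\qquad\text{for all }t\text{ and all }\mu\text{ near }\mu_0. \tag{5}$$

Write $\Psi_t(\mu)=\mu+tv(\mu)$ and $J=I+tDv(\mu)$. We claim that every partial derivative $\Phi$ of an entry of $G$ satisfies

$$\Phi(\Psi_t(\mu))=\frac{P(\mu,t)}{(\det J)^n}\qquad\text{where }\det J\ne0.$$

Here $n$ is an integer and $P$ is a polynomial in $t$ with coefficients analytic in $\mu$. For derivatives of order zero, this is (5). The chain rule gives $(D\Phi)\circ\Psi_t=D_\mu(\Phi\circ\Psi_t)J^{-1}$, so the claim follows by induction.

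For $m\ge1$, each entry of $T_m(\mu_0+tv_0)$ is consequently rational in $t$. It is entire by (F1), hence a polynomial. It is bounded on $\mathbb R$ by (F2), hence constant. All derivatives of $\partial_{v_0}F$ of positive order therefore vanish at $\mu_0$, so $\partial_{v_0}F$ is constant. That constant is zero because $F$ is bounded. Now (F4) gives $\mathcal N(\mu_0)=\mathcal S(q)^\perp$. □

### A.4 From slices to the central subspace

*Proof of Theorem 2.* For a given slicing, $\mathcal S(q)$ is the sum of $\mathcal S(q^{\le y})$ over its cut points. These subspaces increase along the refining sequence, so they eventually equal $\mathcal S_{Y|X}$. Part (a) follows from Theorem 1(a) and (2).

For (b), the spaces $\mathcal S(q^\mu)$ likewise stabilize at some $\mathcal S'\subseteq\mathcal S_{Y|X}$. By Theorem 1(b), it suffices to prove equality. This is immediate for a symmetric regression.

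Suppose instead that the regression separates pairs, and let $v\perp\mathcal S'$. For each $t$,

$$P_{\mu+x+tv}+P_{\mu-x-tv}=P_{\mu+x}+P_{\mu-x}$$

holds for almost every $x$. By weak continuity it holds for every $x$. The continuous path $t\mapsto P_{\mu+x+tv}$ therefore takes at most two values, so it is constant. Thus $v\perp\mathcal S_{Y|X}$.

Next we check that additive models separate pairs. The characteristic function of $\xi$ is nonzero near the origin. Hence $P_{x_1}+P_{x_2}$ determines $e^{i\omega f(x_1)}+e^{i\omega f(x_2)}$ for small $\omega$. The first two derivatives at zero determine the unordered pair $\{f(x_1),f(x_2)\}$.

For (c), apply (b) in $\mathbb R^d$ to the index $B^\top(X-\mu)\sim N(0,B^\top\Sigma B)$. By the chain rule, the Hessian span in $\mathbb R^p$ is $B$ times the Hessian span in $\mathbb R^d$. On full-rank matrices, $B\mapsto B^\top\Sigma B$ is a submersion. The preimage of the exceptional set is therefore null. □

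*Proof of Corollary 3.* We first show that $\mathcal S(\psi^\top q)=\mathcal S(q)$ for generic $\psi$. Take $\Sigma=I$. The space $\mathcal S(\psi^\top q)^\perp$ is the kernel of

$$E[\nabla(\psi^\top F)(Z)\,\nabla(\psi^\top F)(Z)^\top],$$

which is a polynomial in $\psi$. Near a point of maximal rank, extend any null vector analytically. Then $\partial_{v(\psi)}(\psi^\top F)\equiv0$. Differentiating in $\psi_h$ gives

$$\partial_vF_h+\partial_{v'}(\psi^\top F)\equiv0,\qquad v'=\partial v/\partial\psi_h .$$

Applying $\partial_v$ yields $\partial_v^2F_h\equiv0$. Boundedness forces $\partial_vF_h\equiv0$ for every $h$, which proves the claim. The same argument applies to $q^\mu$. Now use Theorem 1 for the scalar function $\psi^\top q$, as in the proof of Theorem 2. □

### A.5 A stable rigidity theorem

We use a standard propagation-of-smallness estimate; compare [19]. The proof is included to record the dependence on $\delta$.

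**Lemma 7.** *Let $\Phi$ be holomorphic near the closed polydisc of radius $8$ in $\mathbb C^n$, with values in a finite-dimensional normed space and $|\Phi|\le1$. Suppose $|\Phi|\le\theta\le1$ on a set $E\subseteq[-1,1]^n$ of measure at least $\delta$, where $0<\delta\le1/10$. Then $|\Phi|\le4^n\theta^\alpha$ on the polydisc of radius $2$, with $\alpha=(\log(1/\delta))^{-c_n}$.*

*Proof.* By duality we may take $\Phi$ scalar. Let $n=1$. For $D\ge1$, choose $x_0,\dots,x_D$ in the closure of $E$ with $|x_i-x_j|\ge|i-j|\delta/D$. On $|z|\le2$, the absolute values of the Lagrange basis polynomials sum to at most

$$(3D/\delta)^D\sum_i\frac1{i!(D-i)!}\le(17/\delta)^D .$$

Hermite's remainder formula on the circle of radius $8$ bounds the interpolation error by $\frac86(3/7)^{D+1}\le2^{-D}$. Take $D=\lfloor\log(1/\theta)/\log(34/\delta)\rfloor$. This gives

$$|\Phi|\le2^{1-D}\le4\theta^{\log2/\log(34/\delta)},$$

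which also holds trivially when $D=0$.

Now let $n>1$. The values of $x_n$ whose section of $E$ has measure at least $\delta/4$ form a set of measure at least $\delta/2^n$. Apply the induction hypothesis on those sections, and then the one-variable estimate in $z_n$. □

Write $E_V$ for conditional expectation given $P_VZ$, and $\Pi_k$ for the projection onto Hermite degrees at most $k$. We use the conditional Gaussian Poincaré inequality

$$\|h-E_Vh\|_2^2\le E|P_{V^\perp}\nabla h|^2. \tag{6}$$

**Proposition 8.** *Let $q:\mathbb R^d\to\mathbb R^H$ be even and measurable with $|q|\le1$, and let $0<\delta\le1/10$. For all $\Gamma\in\mathcal K$ outside a set of measure at most $\delta$, the following holds for $\tilde q(z)=q(\Gamma^{1/2}z)$ and its tensor $T_2=T_2(0,I)$.*

*For every integer $N\ge c_d$, there is a subspace $V\subseteq\mathbb R^d$ such that*

$$T_2^\top T_2\succeq\exp\{-(N\log(1/\delta))^{c_d}\}P_V,\qquad\|(\mathrm{Id}-E_V)\Pi_k\tilde q\|_2^2\le\frac{192\,dk^3}{N}\quad(k\le N).$$

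*Proof.* **Step 1: the exceptional set.** Use the upper triangular entries as coordinates on symmetric matrices. For complex $\Gamma$, let $\Delta_r(\Gamma)$ be the operator norm of the exterior power $\wedge^rT_2(0,\Gamma)$, computed for $q$. It is the product of the $r$ largest singular values.

Cover $\mathcal K$ by $c_d$ small cubes of half-side $\rho_0$. Choose $\rho_0=\rho_0(d)$ so that (F1) bounds $T_2$ on the concentric polydiscs of radius $8\rho_0$. Apply Lemma 7 to $\wedge^rT_2$, for every $r$ and every cube, with $\delta$ reduced by a factor depending on $d$.

By the lemma, only a small part of a cube can have $c_d\Delta_r^\alpha$ below the supremum of $\Delta_r$ on the doubled polydisc. After removing a set of total measure at most $\delta$, we obtain

$$\sup_{\|\Gamma'-\Gamma\|_\infty\le\rho_0}\Delta_r(\Gamma')\le c_d\Delta_r(\Gamma)^\alpha\quad(1\le r\le d),\qquad\alpha=(\log(1/\delta))^{-c_d}.$$

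Fix such a $\Gamma$. From now on, all tensors refer to $\tilde q$, and $\Omega$ denotes its covariance parameter. This change of variables alters singular values by factors between $1/2$ and $2$.

Let $s_1\ge\dots\ge s_d$ be the singular values of $T_2(0,I)$. By (F2), $s_1\le\sqrt2$. There is thus a constant $\kappa=\kappa(d)\ge2$ such that, for complex $\|\Omega-I\|_\infty\le1/\kappa$,

$$\|T_2(0,\Omega)-T_2(0,I)\|_{\rm op}\le\kappa\|\Omega-I\|_\infty,\qquad\Delta_r(\Omega)\le\kappa s_r^\alpha. \tag{7}$$

**Step 2: a spectral gap.** Assume $N\ge8d\kappa$. Set

$$\tau_0=1/N,\qquad\tau_{j+1}=\tau_j^{6N/\alpha}.$$

Let $r$ be the first index with $s_{r+1}\le\tau_{r+1}$, or $r=d$ if there is none. Let $V$ be the span of the top $r$ right singular vectors. Then $T_2^\top T_2\succeq\tau_d^2P_V$. Since $\tau_d=N^{-(6N/\alpha)^d}$, the first assertion follows.

The second assertion is trivial if $r=d$. Otherwise put $\tau=\tau_r$ and fix a unit vector $v_0\perp V$.

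**Step 3: an approximate null field.** Let the columns of $U$ and $W$ be the top $r$ right and left singular vectors, respectively. Work on the polydisc of radius $\rho=\tau/(2\kappa)$ about $I$. By (7), the matrix $K(\Omega)=W^\top T_2(0,\Omega)U$ has least singular value at least $\tau/2$ there. Define the holomorphic field

$$v(\Omega)=v_0-UK(\Omega)^{-1}W^\top T_2(0,\Omega)v_0,$$

with $v\equiv v_0$ if $r=0$. Because $W^\top T_2(0,I)v_0=0$, we have $v(I)=v_0$ and $|v|\le2$. By construction, $W^\top T_2v=0$.

Replacing $v_0$ by $v$ does not change $T_2U_1\wedge\dots\wedge T_2U_r\wedge T_2v_0$. If $T_2v\ne0$, pair this product with $W_1\wedge\dots\wedge W_r\wedge(T_2v/|T_2v|)$. The resulting determinant is block triangular, so $|\det K|\,|T_2v|\le\Delta_{r+1}$. Hence, throughout the polydisc,

$$\|R_1\|=|T_2v|\le\kappa(2/\tau)^d\,\tau^{6N}\le\tau^{5N}.$$

**Step 4: higher moments.** For $1\le n\le N$, let $b_n$ be the supremum of $\|R_n\|$ on the polydisc of radius $\rho\{1-(n-1)/N\}$. Take $S=e_ie_j^\top+e_je_i^\top$. On the next smaller polydisc, Cauchy's estimate gives

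$$\|D_SR_n\|\le2Nb_n/\rho,\qquad|D_Sv|\le4N/\rho.$$

Insert these bounds in (4) and sum squares over $i$ and $j$. For $n<N$,

$$b_{n+1}\le\frac{4dN(n+1)}{\rho}\,b_n\le\frac{8d\kappa N^2}{\tau}\,b_n\le\tau^{-4}b_n .$$

It follows that

$$\|R_n(I)\|\le\tau^N\le e^{-N}\qquad(1\le n\le N). \tag{8}$$

**Step 5: boundedness along a line.** For $1\le m\le N$, put $\gamma(t)=T_m(tv_0,I)/\sqrt{m!}$. By (F2), $\|\gamma(t)\|\le1$ on $\mathbb R$. We split its Taylor series on $|t|\le\sqrt N/8$.

For $m<j\le N$, the derivative $\gamma^{(j)}(0)$ is either zero or a contraction of $R_{(m+j)/2}(I)/\sqrt{m!}$ with unit vectors. By (8), these terms contribute at most $e^{-N+|t|}\le1$.

For $j>N$, (F2) gives $\|\gamma^{(j)}(0)\|\le\sqrt{(m+j)!/m!}\le2^j\sqrt{j!}$. These terms contribute at most $\sum_{j>N}(\sqrt e/4)^j\le1$.

The Taylor polynomial of degree $m$ is therefore bounded by $3$ on this interval. Bernstein's inequality states that $|P'(0)|\le(m/a)\sup_{[-a,a]}|P|$ for polynomials of degree at most $m$. It gives $\|\gamma'(0)\|\le24m/\sqrt N$.

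Using (F2) and $T_1(0,I)=0$, we conclude that

$$E|\partial_{v_0}\Pi_k\tilde q|^2=\sum_{m=1}^{k-1}\frac{\|T_{m+1}[v_0,\cdot]\|^2}{m!}\le\sum_{m<k}\frac{576m^2}N\le\frac{192k^3}{N}.$$

Sum over an orthonormal basis of $V^\perp$ and apply (6). □

### A.6 Uniformity over Lipschitz links

Proposition 8 controls only even parts. The next lemma recovers the odd part from its absolute value.

**Lemma 9.** *Let $h$ be $\ell$-Lipschitz on standard Gaussian space. Let $\beta\ge0$ and $\zeta=\||h|-\beta\|_2$. Then $\operatorname{Var}h\le2\zeta^2+8\ell\zeta$.*

*Proof.* First, $\operatorname{sd}(h)\le\|h\|_2\le\zeta+\beta$. For $\beta>0$, let $\bar h$ be $h$ clipped to $[-\beta/2,\beta/2]$. Pointwise, $|h-2\bar h|\le||h|-\beta|$. The Poincaré and Markov inequalities give

$$\operatorname{Var}\bar h\le\ell^2\,\mathbb P(|h|<\beta/2)\le4\ell^2\zeta^2/\beta^2 .$$

Hence $\operatorname{sd}(h)\le\zeta+\min(\beta,4\ell\zeta/\beta)\le\zeta+2\sqrt{\ell\zeta}$. □

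*Proof of Theorem 4.* The matrix $\Sigma^{1/2}B\Gamma^{-1/2}$ has orthonormal columns. It embeds the kernel of the $d$-dimensional index model as $M^\star$, so we may take $p=d$. Then $Y=f(Z)+\xi$, where $f(z)=g(\Gamma^{1/2}z)$ is $\sqrt2$-Lipschitz and $f(0)=0$. Subscripts $e$ and $o$ denote even and odd parts.

The function $q_h(u)=\mathbb P(g(u)+\xi\in I_h)$ does not depend on $\Gamma$. Apply Proposition 8 to $q_e$, with $k=L^2$ and $N=\max(\lceil c_d\rceil,L^{14})$. Since

$$M^\star\succeq2\sum_hC_h^2=2T_2^\top T_2,$$

the eigenvalue bound follows.

It remains to bound $\mathcal L(V)$. Let $\psi_1(y)$ be the right endpoint of the slice containing $y$ when $y\in(-L,L]$, and zero otherwise. Put $\psi_2=\psi_1^2$. Then

$$|\psi_j(y)-y^j|\le3(1+|y|^3)/L\qquad(j=1,2).$$

As a vector of slice scores, each $\psi_j$ has norm at most $2L^3$. Let $f_1=f$ and $f_2=f^2+E\xi^2$. By (3), $\|\psi_j^\top\tilde q-f_j\|_2\le c_d/L$, and the same bound holds for the even parts.

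Also $E|\nabla f_j|^2\le c_d$, so $\|f_j-\Pi_kf_j\|_2\le c_d/\sqrt k$. Combining these estimates with Proposition 8 gives

$$\|(\mathrm{Id}-E_V)(f_j)_e\|_2\le2L^3\sqrt{192dk^3/N}+c_d/L\le c_d/L. \tag{9}$$

Now $f_o^2=(f^2)_e-f_e^2$. Define $\beta\ge0$ by $\beta^2=E_V(f^2)_e-(E_Vf_e)^2$, which is nonnegative by Jensen's inequality. By (9) and the Cauchy–Schwarz inequality,

$$E(|f_o|-\beta)^2\le E|f_o^2-\beta^2|\le c_d/L .$$

Apply Lemma 9 to $f_o$ conditionally on $P_VZ$, and then take expectations. This yields $\|f_o-E_Vf_o\|_2^2\le c_dL^{-1/2}$. Together with (9) for $j=1$, it proves $\mathcal L(V)\le c_dL^{-1/2}$. □

### A.7 The streaming estimator

*Proof of Theorem 5.* The estimator is affine equivariant, so take $\mu=0$ and $\Sigma=I$.

We use the following bound [18, Theorem 5.39 and Remark 5.40]. Consider $t$ i.i.d. vectors in $\mathbb R^n$ with sub-Gaussian norm bounded by an absolute constant. If $n+u\le t$, their empirical second-moment matrix has operator error at most $c\sqrt{(n+u)/t}$ with probability at least $1-2e^{-u}$.

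Apply this bound to $(1,Z^\top)^\top\mathbf 1\{Y\in I_h\}$ for each $h$, with $u=\log(2Ht^2)$. The matrix $\widehat M_t$ is a polynomial of fixed degree in these moments and in $\widehat\Sigma_t^{-1/2}$. There is therefore an absolute constant $c_0$ such that, if $w_t\le(2H)^{-2c_0}$, then with probability at least $1-t^{-2}$,

$$\|\widehat M_t-M^\star\|_{\rm op}+\|P_{\widehat{\mathcal S}_t}-P_{\widehat V_t}\|_{\rm op}\le(2H)^{c_0}w_t\le\sqrt{w_t}. \tag{10}$$

Since $\operatorname{rank}M^\star\le d$, Weyl's inequality gives $\dim\widehat{\mathcal S}_t\le d$.

For (a), assume $d\ge1$, since the case $d=0$ is already settled. By Theorem 2, the $d$th eigenvalue $\lambda$ of $M^\star$ is positive. It depends only on the sliced index model. If $\sqrt{w_t}<\lambda/2$, exactly $d$ empirical eigenvalues exceed the threshold. The Davis–Kahan theorem and (10) then give the stated rate.

For (b), let $V$ and $\eta$ be as in Theorem 4. Every unit vector $u\perp\widehat V_t$ satisfies

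$$\eta|P_Vu|^2\le u^\top M^\star u\le2\sqrt{w_t}.$$

Take $c_d$ large enough in the sample size condition. Then (10) applies, and $\|P_{\widehat{\mathcal S}_t^\perp}P_V\|_{\rm op}\le1/L$.

Write $f(Z)=E(Y\mid Z)$. The function $E_Vf$ is $\sqrt2$-Lipschitz and has its gradient in $V$. By (6) and the triangle inequality,

$$\mathcal L(\widehat{\mathcal S}_t)^{1/2}\le\mathcal L(V)^{1/2}+\sqrt2/L .$$

Theorem 4 now gives the stated loss. □
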